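# Design Adaptive Quantile and Robust Regression: Minimax Risk over Hölder Classes, up to Logarithms, for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with Gaussian errors, the minimax error at a point is given, for every design, by a modulus of continuity. We find the corresponding law for quantile and Huber regression. The curve lies in a known Hölder ball of any smoothness $\beta$, and the design is any finite configuration in $[0,1]^d$. The errors are independent, need not be identically distributed, and satisfy only a linear identification condition with a small fixed constant. Up to powers of $\log n$, the minimax risk in every bounded seminorm is obtained by iterating the Gaussian modulus a number of times that depends only on $d$ and $\beta$. One estimator attains it for all these seminorms at once. It follows that a conditional quantile at a point is as easy to estimate as a Gaussian mean, up to logarithms and for every design, if and only if $d=1$ or $\beta\le1$.

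*Abbreviated title.* Quantile regression for every design.

*AMS subject classification.* Primary 62G08. Secondary 62C20, 62G35.

*Key words and phrases.* Design adaptation; Conditional quantile; Robust estimator; Modulus of continuity; Minimax risk.

## 1 Introduction

Medians, percentiles and robust centers often describe the effect of a covariate better than the mean does. Each is of the form
$$m(x)=\operatorname{argmin}_a E\big(\ell(Y-a)\mid X=x\big)\tag{1.1}$$
for a convex loss $\ell$ with derivative $\psi$. The *percentile loss* has $\psi(y)=p-1\{y<0\}$ with $0<p<1$. *Huber's loss* has $\psi(y)=\max\{-1,\min(y/b,1)\}$ with $b>0$.

Fan (1992) showed that local linear least squares adapts to the design. Fan, Hu and Truong (1991) extended this to general losses. They argued that guarantees should be conditional on the observed covariates, and they connected their work with Question 4 of Stone (1982), which asks whether the median can be estimated as accurately as the mean. Their theorem is asymptotic and requires a continuous positive design density.

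This leaves a basic question. Given the covariates actually observed, whatever they are, how accurately can (1.1) be estimated? For the mean with Gaussian errors and a linear functional of the curve, Donoho (1994) answered it: the minimax error is the largest effect of a smooth perturbation whose sum of squares over the design is of order one.

We answer it for percentile and Huber regression over Hölder classes, up to logarithms, when the errors obey only an identification condition. The answer differs from Donoho's. In mean regression, many small deviations can be averaged into strong evidence. In percentile regression, a deviation smaller than the uncertainty about the curve at the same place can be absorbed into the error distribution. Discounting such deviations enlarges the uncertainty elsewhere, and then further deviations must be discounted. We prove that a bounded number of these rounds gives the minimax risk.

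## 2 Design Adaptive Score Smoothers

Let $x_1,\dots,x_n\in[0,1]^d$ be arbitrary, with repetitions allowed, and let
$$Y_i=m(x_i)+\varepsilon_i .$$
For a random design, all statements are conditional on the covariates.

Fix $\beta>0$. Put $k=\lceil\beta\rceil-1$, $D=\binom{d+k}{k}$ and $L=\log n$. For $f$ on $\mathbb R^d$, let $\|f\|_\beta$ be the largest of the supremum norms of $\partial^\nu f$, $|\nu|\le k$, and the $(\beta-k)$-Hölder constants of $\partial^\nu f$, $|\nu|=k$. Set $\mathcal F=\{f:\|f\|_\beta\le1\}$. For vectors, $\|\cdot\|$ is the Euclidean norm.

A local M-estimator makes a few weighted sums of scores vanish. Our estimator makes polynomially many such sums small, with weights computed from the design.

Call $f$ *$r$-flat at $x$* if $|\partial^\nu f(x)|\le r^{\beta-|\nu|}$ for all $|\nu|\le k$. Call a class $\mathcal U$ *admissible* if it is convex and symmetric and $n^{-1/2}\mathcal F\subset\mathcal U\subset\mathcal F$. Its envelopes are
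$$u(x)=\sup_{\Delta\in\mathcal U}|\Delta(x)|,\qquad u(x,r)=\sup\{|\Delta(x)|:\Delta\in\mathcal U\text{ is $r$-flat at }x\}.$$
Lemma 1 below shows that, for a cube $Q$ of side $r$, there are $\Delta_1,\dots,\Delta_D\in\mathcal U$ such that every $\Delta\in\mathcal U$ satisfies
$$\Big|\Delta-\sum_lc_l\Delta_l\Big|\le C_0\,u(\cdot,r)\quad\text{on }Q,\quad\text{for some }c_l\in[-2,2].\tag{2.1}$$
Here $C_0$ depends only on $d$ and $\beta$. Let $\mathcal D$ consist of the half-open dyadic cubes that contain a design point and whose side $r$ satisfies $1/n\le r^\beta\le1$.

**The classes.** Let $\Lambda\ge1$ and $\mathcal U_0=\mathcal F$. Given $\mathcal U_s$ with envelope $u_s$, let $\mathcal U_{s+1}$ consist of those $\Delta\in\mathcal U_s$ with
$$\sum_{x_i\in Q}\big(|\Delta(x_i)|-2C_0u_s(x_i,r)\big)_+^2\le\Lambda\quad\text{for every }Q\in\mathcal D,\tag{2.2}$$
where $r$ is the side of $Q$. All these classes are admissible. Stop at the first $s$ for which $u_s(x_i,r)\le2u_{s+1}(x_i,r)$ for all $i$ and all sides $r$ occurring in $\mathcal D$. Call $\mathcal U_{s+1}$ the *final class*. The numbers $u_s(x_i,r)$ lie in $[1/n,1]$ and decrease with $s$, so there are $O(nL^2)$ stages.

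**The weights.** For each stage $s$ and each $Q\in\mathcal D$, take the functions in (2.1) for $\mathcal U_s$. For every choice of $c_l\in n^{-1}\mathbb Z\cap[-2,2]$, form the vector
$$w_i=\tfrac23\Big(\sum_lc_l\Delta_l(x_i)-C_0u_s(x_i,r)-D/n\Big)_+1\{x_i\in Q\}.\tag{2.3}$$
Let $\mathcal W$ be the set of these vectors that have $\max_iw_i\le1$. Then $|\mathcal W|\le n^{C_1}$, where $C_1$ depends on $d$ and $\beta$ but not on $\Lambda$. We set
$$z_n=\sqrt{2(C_1+2)L},\qquad \Lambda=2(3z_n/\gamma+2D)^2,$$
with $\gamma$ the constant in Condition 3 below.

**The fit.** Fix a finite list in $\mathcal F$ that approximates every member of $\mathcal F$, at the design points, to within the smallest positive entry occurring in $\mathcal W$. Let $\hat m$ be the first $f$ in the list such that, for all $w\in\mathcal W$,
$$\sum_iw_i\psi\big(Y_i-f(x_i)+2w_i\big)\ge-z_n\|w\|,\qquad \sum_iw_i\psi\big(Y_i-f(x_i)-2w_i\big)\le z_n\|w\|.\tag{2.4}$$
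If there is none, put $\hat m=0$.

## 3 Minimax Properties

**Conditions**

1. The curve $m$ belongs to $\mathcal F$.
2. The function $\psi$ is nondecreasing and $|\psi|\le1$.
3. The errors are independent and, for a fixed $\gamma>0$,
$$E\psi(\varepsilon_i+t)\ge\gamma t,\qquad E\psi(\varepsilon_i-t)\le-\gamma t,\qquad 0<t\le1 .$$

For the percentile loss, Condition 3 holds for some $\gamma$ if the errors have $p$th quantile zero and densities uniformly bounded below near zero. No condition is placed on the design.

Let $N$ be a seminorm that is bounded on $\mathcal F$. Examples are $|f(x)|$, $|\partial^\nu f(x)|$ for $|\nu|\le k$, $|\int_{[0,1]^d}f|$, and the $L_q$ norms on $[0,1]^d$. The minimax risk for the given design is
$$R(N)=\inf_{\tilde m}\sup E\,N(\tilde m-m),$$
the supremum being over all curves and error laws that satisfy Conditions 1 and 3.

For a nonnegative function $\omega$, define
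$$\mathcal K(\omega)=\Big\{\Delta\in\mathcal F:\ \sum_{i=1}^n\big(|\Delta(x_i)|-\omega(x_i)\big)_+^2\le1\Big\}.$$
The *iterated moduli* of the design are
$$\omega_0=0,\qquad \mathcal K_t=\mathcal K(\omega_t),\qquad \omega_{t+1}(x)=\sup_{\Delta\in\mathcal K_t}|\Delta(x)|.\tag{3.1}$$
They increase with $t$, and $\omega_1$ is the usual Gaussian modulus.

In the theorems, $T\ge1$ is an integer that depends only on $d$ and $\beta$; it is fixed in Lemma 2. The constants $c,C,n_0$ may depend on $d,\beta,\gamma$ and the loss. They never depend on the design or on $N$.

**Theorem 1.** *Suppose Conditions 1–3 hold and $n\ge n_0$. For every design, with probability at least $1-1/n$,*
$$\hat m-m\in C\sqrt{\log n}\;\mathcal K_T .$$
*Moreover, $E\,N(\hat m-m)\le C\sqrt{\log n}\,\sup_{\mathcal K_T}N$ for every $N$.*

**Theorem 2.** *Let $\ell$ be a percentile loss or Huber's loss. There is $\gamma_0(\ell)>0$ such that, if $\gamma\le\gamma_0(\ell)$ and $n\ge n_0$, then for every design and every $N$,*
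$$(\log n)^{-C}\sup_{\Delta\in\mathcal K_T}N(\Delta)\ \le\ R(N)\ \le\ C\sqrt{\log n}\,\sup_{\Delta\in\mathcal K_T}N(\Delta).\tag{3.2}$$

Thus, up to logarithms, the one set $\mathcal K_T$ describes what the data leave undetermined. It is the same set for every percentile and for Huber's loss. The minimax error at a point $x$ is $\omega_{T+1}(x)$, up to logarithms.

For percentiles, the lower bound does not use heavy tails or large densities. Each error in its proof is the image of a normal variable, with a fixed law, under an increasing map of slope $1+O(1/\log n)$.

## 4 Applications

Throughout this section the assumptions of Theorem 2 are in force. Write $R(x)$ for the minimax risk with $N(f)=|f(x)|$. Write $R_G(x)$ for the corresponding risk when the errors are known to be independent $N(0,1)$. By Donoho (1994), the ratio $R_G(x)/\omega_1(x)$ lies between two positive absolute constants.

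### 4.1 One Covariate, or Rough Curves

In these cases Stone's question has a positive answer, up to a logarithm, for every design. This includes boundaries, gaps, clusters and extrapolation.

**Theorem 3.** *If $d=1$ or $\beta\le1$, then for every design and every $x$,*
$$R(x)\le\sup E|\hat m(x)-m(x)|\le C(\log n)\,R_G(x).$$

### 4.2 Several Covariates

In all remaining cases the answer is negative.

**Theorem 4.** *If $d\ge2$ and $\beta>1$, then for every $n\ge n_0$ there are a design and a point $x\in[0,1]^d$ with $R(x)\ge n^{c}R_G(x)$. When $d=\beta=2$, they can be chosen so that*
$$R(x)\ge n^{-1/15}(\log n)^{-C},\qquad R_G(x)\le Cn^{-2/15}.$$

The design consists of two nearby parallel hyperplanes. Mean regression learns the slope across them by averaging many small differences. Under Condition 3 alone, percentile regression cannot.

### 4.3 Averages and Derivatives

The same effect appears on a regular design when the target is an average. Also, the iteration in (3.1) cannot always be stopped at $\mathcal K_1$.

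**Theorem 5.** (a) *On a regular grid in $[0,1]^d$, the minimax risk for $\int_{[0,1]^d}m$ is at least $n^{-\beta/(2\beta+d)}(\log n)^{-C}$.*

(b) *For $d=3$ and $\beta=2$, there are a design and a point $x$ such that $N(f)=|\partial_3f(x)|$ satisfies $\sup_{\mathcal K_1}N\le Cn^{-1/90}$ and $\sup_{\mathcal K_2}N\ge c$.*

## 5 Discussions

Optimal rates for local M-estimators and local quantiles under regular designs are due to Tsybakov (1986), Truong (1989) and Chaudhuri (1991). Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026) study adaptation to the errors under a design density. Li and Neykov (2026) study minimax regression with heavy-tailed errors, using the $L_2$ distance of the design law. For the mean, optimality for arbitrary designs goes back to Sacks and Ylvisaker (1978) and Donoho (1994); see also Gaïffas (2005) and Armstrong and Kolesár (2018). We know of no earlier counterpart of (3.2) for quantiles.

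Three ideas are borrowed.

- Fitting a curve through multiscale tests on its residuals follows Davies and Kovac (2001) and Dümbgen and Johns (2004).
- Lemma 2 rests on the fact that a convex set of Taylor polynomials changes its position relative to the flat polynomials at only boundedly many scales. This idea comes from work on Whitney's extension problem; see Fefferman (2005) and Carruth, Frei-Pearson, Israel and Klartag (2020). We prove the form we need.
- Priors with matching moments are used as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

The lower bound uses errors that vary with $x_i$, need not be symmetric, and have no quantitative smoothness. For Huber's loss they have atoms. Stronger assumptions can give faster rates, such as the root-$n$ rate for average derivatives in Chaudhuri, Doksum and Samarov (1997). Theorem 5(a) is in the spirit of Ritov and Bickel (1990), who showed that root-$n$ rates can fail when nuisance parameters lack smoothness. Theorem 1 also covers the smoothed percentile and Huber losses of Fan, Hu and Truong, but we do not claim Theorem 2 for them. We have not determined the best $T$ or the exact logarithmic factors.

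## 6 Bandwidth Selection

No bandwidth is selected. All dyadic scales enter (2.4), and the weights are fixed before the responses are seen. Knowledge of $\gamma$ can be avoided by pooling the families $\mathcal W$ for all dyadic $\gamma\in[1/n,1]$, which only increases $C_1$. The Hölder ball is assumed known. The estimator is designed to attain the minimax risk, and we make no claim about its computing time.

## 7 Proofs

The proofs use Lemmas 1–5. We always take $n$ large. For a cube $Q$, $3Q$ is the concentric cube with three times its side. We often use that $\mathcal K(A\omega)\subset A\,\mathcal K(\omega)$ for $A\ge1$.

**Lemma 1.** *Let $\mathcal U$ be admissible, let $0\in\mathcal V\subset\mathcal U$, and let $Q$ have side $r$. There are $\Delta_1,\dots,\Delta_D\in\mathcal V$ such that (2.1) holds for every $\Delta\in\mathcal V$.*

**Proof.** Consider the Taylor polynomials of degree $k$ of the members of $\mathcal V$ at the center of $Q$. Choose among them a basis of their span whose determinant is, in absolute value, at least half the supremum. Take the corresponding functions, and pad the list with zeros.

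By Cramer's rule, each $\Delta\in\mathcal V$ has coefficients $|c_l|\le2$ for which $f=\Delta-\sum c_l\Delta_l$ has zero Taylor polynomial at the center. Also $f\in(2D+1)\mathcal U$. By Taylor's theorem, for a suitable $C_0\ge2D+1$, the function $f/C_0\in\mathcal U$ is $r$-flat at every point of $Q$. □

**Lemma 2.** *There are $A$, $C$ and $T$, depending only on $d$ and $\beta$, with the following property. For every admissible $\mathcal U$, each point $y$ has a dyadic scale $r(y)<1$ such that*

(a) *$u(y,r(y))\le u(y,Ar(y))/(32DC_0)$;*

(b) *$u(y)\le C\,u(y,r(y))$;*

(c) *for every $x$, the set $\{r(y):|y-x|_\infty\le7r(y)\}$ has at most $T$ elements.*

**Proof.** Let $\sigma(y)$ be the set of Taylor polynomials at $y$ of the members of $\mathcal U$. Let $B(y,r)$ be the set of polynomials of degree at most $k$ that are $r$-flat at $y$. Use the coordinates $(\partial^\nu\pi(y))_{|\nu|\le k}$.

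By John's theorem, $\sigma(y)$ is comparable, within factors depending on $D$, to an ellipsoid $\{\pi^\top\Sigma^{-1}\pi\le1\}$. Write $r=2^{-\tau}$ with $\tau\in\mathbb R$, and put $W=\operatorname{diag}(2^{2\tau(\beta-|\nu|)})$. Then $\sigma(y)+B(y,r)$ and $\sigma(y)\cap B(y,r)$ are comparable to the ellipsoids in which $\Sigma$ is replaced by $\Sigma+W^{-1}$ and by $(\Sigma^{-1}+W)^{-1}$.

For a set $S$ of multi-indices, let $\mu(S)=\sum_{\nu\in S}(\beta-|\nu|)$, and let $\Sigma_S$ be the principal submatrix. Then
$$\det(I+\Sigma W)=\sum_S2^{2\tau\mu(S)}\det\Sigma_S,\qquad \big[(\Sigma^{-1}+W)^{-1}\big]_{00}=\frac{\partial}{\partial W_{00}}\log\det(I+\Sigma W).$$
Define
$$G_y(\tau)=\max_S\{\tau\mu(S)+\tfrac12\log_2\det\Sigma_S\},\qquad F_y(\tau)=\max_{S\ni0}\{\tau(\mu(S)-\beta)+\tfrac12\log_2\det\Sigma_S\}.$$
Replacing each sum by its largest term gives
$$\log_2\frac{\operatorname{vol}(\sigma(y)+B(y,r))}{\operatorname{vol}B(y,r)}=G_y(\tau)+O(1),\qquad \log_2u(y,r)=F_y(\tau)-G_y(\tau)+O(1).\tag{7.1}$$

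If $r\ge|x-y|_\infty$, Taylor's theorem gives $\sigma(y)\subset\sigma(x)+CB(x,r)$ and $B(y,r)\subset CB(x,r)$. The same holds with $x$ and $y$ exchanged. Hence, for a constant $C_2$,
$$|G_x(\tau)-G_y(\tau)|\le C_2\qquad\text{whenever }2^{-\tau}\ge|x-y|_\infty.\tag{7.2}$$

The functions $F_y$ and $G_y$ are convex and piecewise linear, with slopes among the finitely many numbers $\mu(S)$. Let $g>0$ be the least gap between distinct such numbers. The difference $F_y-G_y$ has at most $2^{D+1}$ linear pieces. Its slope is $0$ near $-\infty$ and $-\beta$ near $+\infty$.

Fix a large constant $s$. Let $\tau_1$ be the left end of the first piece that has negative slope and length at least $s+1$. Let $\tau_2$ be the integer in $[\tau_1+s,\tau_1+s+1)$. Put $r(y)=2^{-\tau_2}$ and $A=2^s$.

On $[\tau_2-s,\tau_2]$ the difference falls by at least $gs$. By (7.1) this gives (a) when $s$ is large. Since $u(y,r)=u(y)>0$ for $r\ge1$, (a) forces $r(y)<1$. The pieces of negative slope to the left of $\tau_1$ have bounded total length, and this gives (b).

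Move left from $\tau_1$ until the slope to the left is no longer negative. This happens at a point $\tau_0\le\tau_1$ within bounded distance of $\tau_1$. The slope of $F_y-G_y$ decreases at $\tau_0$, so $G_y$ has a corner there. Consequently
$$G_y(\tau_0+s/2)+G_y(\tau_0-s/2)-2G_y(\tau_0)\ge gs/2.$$
Take $s$ so large that $gs/2>4C_2$ and $2^{s/2}\ge7$. If $|x-y|_\infty\le7r(y)$, then (7.2) applies at all three arguments. So $G_x$ has a corner within $s/2$ of $\tau_0$, and hence within bounded distance of the integer $\tau_2$. As $G_x$ has fewer than $2^D$ corners, (c) follows. □

From now on $\mathcal U$ is the final class of Section 2, $u$ denotes its envelopes, and $U_i=u(x_i)\ge n^{-1/2}$. By (2.2) and the stopping rule,
$$\sum_{x_i\in Q}\big(|\Delta(x_i)|-4C_0u(x_i,r)\big)_+^2\le\Lambda\le CL\qquad(\Delta\in\mathcal U,\ Q\in\mathcal D).\tag{7.3}$$

**Lemma 3.** *There are at most $Dn$ indices $j$, each with a dyadic cube $Q_j$, a function $\phi_j$ supported in $3Q_j$, and a possibly empty set $S_j\subset\{i:x_i\in Q_j\}$. The sets $S_j$ partition $\{1,\dots,n\}$, and the following hold.*

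(a) *$\|\phi_j\|_\beta\le C$. Also $|\phi_j(x_i)|\le U_i$ for all $i$, and $|\phi_j(x_i)|\ge cU_i$ for $i\in S_j$.*

(b) *$\sum_{i\in S_j}U_i^2\le CL$.*

(c) *Call $j'$ a neighbor of $j$ if $3Q_{j'}$ meets $3Q_j$, and a parent of $j$ if in addition $Q_{j'}$ is strictly larger. Each $j$ has at most $J=7^dDT$ neighbors, itself included, whose cubes are at least as large as $Q_j$. A chain of successive parents has at most $T$ members.*

**Proof.** Assign $i$ to the dyadic cube of side $r(x_i)$ that contains $x_i$. By Lemma 2(b), $r(x_i)^\beta\ge cn^{-1/2}$, so this cube is in $\mathcal D$.

Let $Q$ be a cube so obtained, of side $r$. Apply Lemma 1 to the members of $\mathcal U$ that are $Ar$-flat at some point of $Q$. For $i$ assigned to $Q$,
$$u(x_i,Ar)\le2D\max_l|\Delta_l(x_i)|+C_0u(x_i,r).$$
By Lemma 2(a) and (b), some $l$ therefore satisfies
$$|\Delta_l(x_i)|\ge\frac{u(x_i,Ar)}{4D}\ge8C_0u(x_i,r)\ge cU_i .$$
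Put $i$ in $S_j$, where $j=(Q,l)$. By (7.3), $\sum_{S_j}\Delta_l(x_i)^2\le4\Lambda$, which proves (b).

Let $\phi_j=\chi_Q\Delta_l$, where $0\le\chi_Q\le1$ is a smooth cutoff at scale $r$, equal to one on $Q$ and supported in $3Q$. Flatness gives $|\partial^\nu\Delta_l|\le Cr^{\beta-|\nu|}$ on $3Q$. Leibniz's rule then gives (a).

Along a chain of parents the sides at least double. So the center of the first cube lies within sup-distance $7r$ of every point of a member of side $r$. The same is true of any neighbor at least as large. Lemma 2(c) therefore allows at most $T$ sizes. For each size, at most $7^d$ cubes can belong to such neighbors. □

The next lemma provides coefficients that carry a label which their low moments do not reveal. Put $K=\lceil4L\rceil$ and $M=16K^4$.

**Lemma 4.** *Let $P$ be fixed, let $n_1,\dots,n_P\le L^C$ be positive integers, and let $\mathcal A_0=\{0,1\}$. There are $\kappa\ge L^{-C'}$ and sets $\mathcal A_1,\dots,\mathcal A_P\subset[-1,1]$, with $\mathcal A_t$ the disjoint union of $n_t$ blocks of $M$ points, such that:*

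(a) *each block carries a probability measure whose first $K$ moments are those of the uniform law on $[-1,1]$;*

(b) *distinct points of $\mathcal A_t$ are at least $\kappa$ apart;*

(c) *for every $t\ge1$ and all real numbers $(c_s)_{s\ne t}$, there is $\mathcal E\subset\mathcal A_t$ with $|\mathcal E|\le2P$ having this property: if $\alpha,\alpha'\in\prod_{s=0}^P\mathcal A_s$, $\alpha_t\ne\alpha_t'$ and*
$$\Big|\alpha_t-\alpha'_t+\sum_{s\ne t}c_s(\alpha_s-\alpha'_s)\Big|\le\kappa,\tag{7.4}$$
*then $\alpha_t$ and $\alpha'_t$ both lie in $\mathcal E$.*

**Proof.** Divide $[-1,1]$ into $M$ equal intervals. Form each block by drawing one uniform point from each interval, all independently.

If (a) failed for a block, separation of convex sets would give a polynomial $q$ of degree at most $K$ with $\int_{-1}^1q=0$ and $\max_{[-1,1]}|q|=1$ that is negative on the block. Markov's inequality $|q'|\le K^2$ gives $\int|q|\ge1/(2K^2)$, so $\max q\ge1/(8K^2)$. Some point of the block is within $2/M$ of the maximizer, and $q\ge0$ there. This is a contradiction.

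Property (b) fails with probability at most $L^{C}\kappa$.

Suppose (c) fails for some $t$ and $(c_s)$. Join the pairs $\alpha_t,\alpha'_t$ that occur in (7.4). This graph has more than $2P$ non-isolated vertices, so it contains a forest with $P+1$ edges. Choose one instance of (7.4) for each edge, and let $V_s\in\mathbb R^{P+1}$ list the differences $\alpha_s-\alpha'_s$. Then $V_t$ is within $\kappa\sqrt{P+1}$ of the span of the other $P$ vectors.

There are at most $L^C$ ways to choose which random points appear in these vectors. Fix one, condition on the sets $\mathcal A_s$ with $s\ne t$, and take a unit vector $e$ orthogonal to all $V_s$, $s\ne t$. The edge differences of a forest are linearly independent forms, and there are only finitely many forests with $P+1$ edges. Thus $\langle e,V_t\rangle$ is a linear form in the points of $\mathcal A_t$ with some coefficient of absolute value at least $c$. The probability that $|\langle e,V_t\rangle|\le\kappa\sqrt{P+1}$ is therefore at most $CM\kappa$. This event does not involve $(c_s)$. A union bound, with $\kappa$ a large negative power of $L$, completes the proof. □

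**Lemma 5.** *Let $\Delta\in\mathcal K(u)$. There are $\lambda\ge L^{-C}$, finitely supported priors $\Pi_0,\Pi_1$ for $m$, and continuous piecewise linear functions $\zeta_1,\dots,\zeta_n$ on $\mathbb R$ such that:*

(a) *both priors are carried by $L^{-1}\mathcal K(u)$, and their means are $0$ and $\lambda\Delta$;*

(b) *$|\zeta_i|$, $|\zeta_i'|$ and the total variation of $\zeta_i'$ are at most $1/L$;*

(c) *if $a_i=m(x_i)-\zeta_i(m(x_i))$ and $\xi\sim N(0,I_n)$ is independent of $m$, the laws of $2a+\xi$ under the two priors are within total variation distance $2\lambda$.*

**Proof.** *The priors.* Use the system of Lemma 3. Let the height $h(j)\in\{0,\dots,T-1\}$ be the largest number of steps in a chain of parents ending at $j$. A parent has greater height than its child. Going from large cubes to small, color the indices with $J$ colors so that distinct neighbors differ in color. The *type* of $j$ is its height together with its color, so there are $P=TJ$ types.

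Apply Lemma 4, giving each type of height $h$ the number of blocks $B_h$, where
$$B_{T-1}=2,\qquad B_h=2(MB_{h+1})^J.$$
Since $T$ and $J$ are constants, $B_h\le L^C$.

Let $\theta\in\{0,1\}$. Draw coefficients $\alpha_j$, going from large cubes to small, as follows. The *label* of $j$ is $\theta$ together with the coefficients of its parents. There are at most $B_{h(j)}$ possible labels. Assign them to distinct blocks of the set $\mathcal A_t$ for the type $t$ of $j$, and draw $\alpha_j$ from the measure on the block of its label. In this way $\alpha_j$ determines $\theta$ and the coefficients of its parents.

Let $\eta=L^{-C_3}$, with $C_3$ large and chosen last. Put $\lambda_j=\eta^{h(j)+1}$ and $\lambda=\eta^{T+1}$. Let $\Pi_\theta$ be the law of
$$m=\lambda\theta\Delta+\sum_j\lambda_j\alpha_j\phi_j .$$
Each point lies in at most $J$ of the cubes $3Q_j$. By Lemma 3(a), the sum belongs to $C\eta\,\mathcal K(u)$. Every $\alpha_j$ has mean zero. This proves (a).

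*The functions $\zeta_i$.* Write $\Delta(x_i)=d_i+v_i$, with $|d_i|\le U_i$ and $\|v\|\le1$. Fix $i\in S_j$. Let $I_i$ be the set of $j'$ such that $x_i\in3Q_{j'}$ and $Q_{j'}$ is no larger than $Q_j$. Its members include $j$ and have distinct types. Every other $j'$ with $\phi_{j'}(x_i)\ne0$ is a parent of $j$. Hence
$$m(x_i)=\lambda\theta v_i+\sum_{j'\in I_i}\lambda_{j'}\alpha_{j'}\phi_{j'}(x_i)+H_i(\alpha_j).\tag{7.5}$$
Here $H_i$ collects $\lambda\theta d_i$ and the terms of the parents, which are determined by $\alpha_j$. Set $H_i=0$ on unused blocks. The choice of amplitudes gives $|H_i|\le C\eta\lambda_jU_i$.

Divide the first two terms of (7.5) by $\lambda_j\phi_j(x_i)$. Apply Lemma 4(c) to the resulting coefficients, with $\theta$ as the coordinate in $\mathcal A_0$. Let $q_i$ be the Lagrange polynomial that agrees with $H_i$ on the set $\mathcal E$, with $q_i=0$ if $\mathcal E$ is empty. By Lemma 4(b),
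$$|q_i|\le C\kappa^{-2P}\eta\lambda_jU_i\quad\text{on the complex disc of radius }2.\tag{7.6}$$
Define $a_i$ by the right side of (7.5), with $q_i$ in place of $H_i$. Then $m(x_i)-a_i=(H_i-q_i)(\alpha_j)$.

Compare two configurations, each taken from either prior. If their values of $\alpha_j$ coincide, or both lie in $\mathcal E$, they have the same value of $m(x_i)-a_i$. Otherwise (7.4) fails. Their values of $m(x_i)$ then differ by at least
$$\kappa\lambda_j|\phi_j(x_i)|-2\max|H_i|\ge c\kappa\lambda_jU_i .$$
So $m(x_i)-a_i$ is a function of $m(x_i)$ alone, the same under both priors, with Lipschitz constant at most $C\kappa^{-2P-1}\eta$. It is defined on at most $L^C$ points, where $C$ does not depend on $\eta$. Interpolate it linearly and extend it by constants to obtain $\zeta_i$. For large $C_3$, (b) holds.

*Indistinguishability.* Deleting the term $\lambda\theta v$ from $a$ changes the law of $2a+\xi$ by at most $\lambda$ in total variation when $\theta=1$, and not at all when $\theta=0$. What remains is a polynomial map of $(\alpha_j)$ that does not involve $\theta$.

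Replace the $\alpha_j$, one at a time and from small cubes to large, by independent uniform variables on $[-1,1]$. When $j$ is reached, its children have already been replaced. Given all other coefficients, $\alpha_j$ therefore has one of the laws in Lemma 4(a).

Fix the other coefficients and put $\delta(\alpha_j)=2a(\alpha_j)-2a(0)$. The coordinate $\delta_i$ vanishes unless $j\in I_i$. In that case $i\in S_{j'}$ for a neighbor $j'$ whose cube is at least as large as $Q_j$. By Lemma 3 and (7.6),
$$\sum_i|\delta_i(\alpha_j)|^2\le C\eta^2L\le1\qquad\text{for complex }|\alpha_j|\le2 .$$
The likelihood ratio $\exp(\sum\delta_i\xi_i-\frac12\sum\delta_i^2)$ is entire in $\alpha_j$. On that disc its expected modulus is $\exp(\frac12\sum(\operatorname{Im}\delta_i)^2)\le2$. By Cauchy's formula, its $s$th Taylor coefficient has expected modulus at most $2^{1-s}$. Since the first $K$ moments agree, the replacement changes the law of $2a+\xi$ by at most $2^{2-K}$.

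After all replacements the law does not depend on $\theta$. The distance in (c) is thus at most $\lambda+8Dn2^{-K}\le2\lambda$. □

### 7.1 Proof of Theorem 1

By Hoeffding's inequality and Condition 3, with probability at least $1-1/n$, every $w\in\mathcal W$ satisfies
$$\sum w_i\psi(\varepsilon_i+w_i)\ge\gamma\|w\|^2-z_n\|w\|,\qquad \sum w_i\psi(\varepsilon_i-w_i)\le-\gamma\|w\|^2+z_n\|w\|.\tag{7.7}$$
Work on this event. By monotonicity of $\psi$, a member of the list that approximates $m$ satisfies (2.4). Hence so does $\hat m$.

If $\hat m(x_i)-m(x_i)\ge3w_i$ whenever $w_i>0$, then (2.4) and (7.7) give
$$-z_n\|w\|\le\sum w_i\psi(\varepsilon_i-w_i)\le-\gamma\|w\|^2+z_n\|w\|,$$
so $\|w\|\le2z_n/\gamma$. The same holds with $m-\hat m$ in place of $\hat m-m$.

Let $\Delta=(\hat m-m)/2\in\mathcal U_0$. Suppose $\Delta\in\mathcal U_s$, and let $Q\in\mathcal D$. Rounding the coefficients in (2.1) gives $w\in\mathcal W$ such that, for $x_i\in Q$,
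$$\big(\Delta(x_i)-2C_0u_s(x_i,r)\big)_+-2D/n\ \le\ \tfrac32w_i\ \le\ \Delta(x_i)_+ .$$
The upper inequality gives $\|w\|\le2z_n/\gamma$. The lower one then gives
$$\sum_{x_i\in Q}\big(\Delta(x_i)-2C_0u_s(x_i,r)\big)_+^2\le\Lambda/2 .$$
The same argument applies to $-\Delta$, so $\Delta\in\mathcal U_{s+1}$. By induction, $\hat m-m\in2\mathcal U$.

Off the event (7.7), we still have $\hat m-m\in2\mathcal F\subset2\sqrt n\,\mathcal U$. Therefore
$$E\,N(\hat m-m)\le4\sup_{\mathcal U}N.\tag{7.8}$$

It remains to show that $\mathcal U\subset C\sqrt L\,\mathcal K_T$. We prove by induction on the height $h=h(j)$ that
$$U_i\le C\sqrt L\,\omega_{h+1}(x_i)\qquad(i\in S_j).\tag{7.9}$$
If $\phi_j(x_{i'})\ne0$, then $i'\in S_{j'}$ for a neighbor $j'$ of $j$. The neighbors with cubes at least as large as $Q_j$ contribute at most $CL$ to $\sum\phi_j(x_{i'})^2$, by Lemma 3. Any other neighbor has height less than $h$, so at its points $|\phi_j(x_{i'})|\le U_{i'}\le C\sqrt L\,\omega_h(x_{i'})$. Hence $\phi_j\in C\sqrt L\,\mathcal K_h$, and Lemma 3(a) gives (7.9).

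The constant grows at each step, but there are at most $T$ steps. Thus $U_i\le C\sqrt L\,\omega_T(x_i)$ for all $i$, and the inclusion follows. □

### 7.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we first generate responses from the vector $2a+\xi$ of Lemma 5, by a rule that does not depend on $m$.

*Percentile loss.* Let $\Psi_i(y)=y-\zeta_i(y)$. This increasing map has slope $1+O(1/L)$, and $\Psi_i(m(x_i))=a_i$. With $\Phi$ the standard normal distribution function, put
$$Y_i=\Psi_i^{-1}\Big(a_i+\tfrac12\big(\xi_i-\Phi^{-1}(p)\big)\Big).$$
The error $\varepsilon_i=Y_i-m(x_i)$ has the sign of $\xi_i-\Phi^{-1}(p)$ and no greater absolute value. So Condition 3 holds with some $\gamma_0(p)>0$.

*Huber's loss.* Let $\bar\psi(t)=E\psi(t+\xi_1)$ and $\pi_0=P(|\xi_1|\le b)=b\bar\psi'(0)$. Put $f_i(t)=\bar\psi(t-2\zeta_i(t))$ for $|t|\le1/L$. By Lemma 5(b), $f_i(0)=o(1)$ and $bf_i'=\pi_0+o(1)$, and $bf_i'$ has total variation $o(1)$. We construct a probability measure $P_i$ with
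$$\int\psi(y-t)\,P_i(dy)=-f_i(t),\qquad|t|\le1/L.\tag{7.10}$$
The derivative of the left side is $-P_i([t-b,t+b])/b$ almost everywhere. Translate the positive part of the measure $d(bf_i')$ by $b$, and its negative part by $-b$. Add an atom at zero, of mass $\pi_0+o(1)$, so that the derivatives in (7.10) agree. Divide the remaining mass, which is $1-\pi_0+o(1)$, between $2b$ and $-2b$ so that the values at $t=0$ agree.

Let $Y_i=2a_i+\xi_i$ with probability $1/2$, and otherwise draw $Y_i$ from $P_i$, independently over $i$. At $t=m(x_i)$ we have $|t|\le1/L$ and $2a_i-t=t-2\zeta_i(t)$. Hence (7.10) gives $E\psi(\varepsilon_i)=0$. The normal component and the monotonicity of $\psi$ then give Condition 3 with some $\gamma_0(b)>0$.

*The risk.* Let $\rho=\sup_{\mathcal K(u)}N$, and choose $\Delta\in\mathcal K(u)$ with $N(\Delta)\ge\rho/2$. By the Hahn–Banach theorem, there is a linear functional $\Theta$ with $|\Theta|\le N$ and $\Theta\Delta=N(\Delta)$.

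Under the priors of Lemma 5, $|\Theta m|\le\rho/L$, and the two means of $\Theta m$ differ by at least $\lambda\rho/2$. Given an estimator $\tilde m$, truncate $\Theta\tilde m$ to $[-\rho/L,\rho/L]$; this does not increase its error. By Lemma 5(c), its two expectations differ by at most $4\lambda\rho/L$. Therefore $2R(N)\ge\lambda\rho/2-4\lambda\rho/L$, and
$$R(N)\ge L^{-C}\sup_{\mathcal K(u)}N.\tag{7.11}$$

*From $\mathcal K(u)$ to $\mathcal K_T$.* Apply (7.11) and (7.8) to the seminorm $|f(x_i)|$. This gives
$$\sup_{\Delta\in\mathcal K(u)}|\Delta(x_i)|\le B\,U_i,\qquad B=4L^C .$$
If $\omega_t(x_i)\le B^tU_i$ for all $i$, then $\mathcal K_t\subset B^t\mathcal K(u)$, and so $\omega_{t+1}(x_i)\le B^{t+1}U_i$. Starting from $\omega_0=0$, we obtain $\mathcal K_T\subset B^T\mathcal K(u)$. Together with (7.11), this proves (3.2). □

### 7.3 Proof of Theorem 3

Suppose $\beta\le1$. Then $\omega_1$ has Hölder constant at most one, being a supremum of such functions. For $\Delta\in\mathcal K_1$, the function $(|\Delta|-\omega_1)_+/2$ therefore belongs to $\mathcal K_0$, so $|\Delta|\le3\omega_1$. By induction, $\omega_{T+1}\le3^T\omega_1$. Now apply Theorem 1.

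Suppose $d=1$. By (7.8), it suffices to prove $|\Delta(x)|\le CL\,\omega_1(x)$ for $\Delta\in\mathcal U$. Let
$$s=\max_{0\le l\le k}|\Delta^{(l)}(x)|^{1/(\beta-l)}\le1,$$
with the maximum attained at $l_0$. We may assume $s>0$. For small $c$, Taylor's theorem shows that on $I=[x-cs,x+cs]$ we have $|\Delta^{(l)}|\le2s^{\beta-l}$ for all $l\le k$, and $|\Delta^{(l_0)}|\ge s^{\beta-l_0}/2$.

Let $v\in[n^{-1/2},2s^\beta]$ be dyadic. The set $\{y\in I:|\Delta(y)|\le2v\}$ consists of boundedly many intervals, each of length at most $Cv^{1/\beta}$. Indeed, if $l_0\ge1$, Rolle's theorem bounds their number, and an $l_0$th difference bounds each length by $C(v/s^{\beta-l_0})^{1/l_0}\le Cv^{1/\beta}$. If $l_0=0$, the set is empty unless $v\ge s^\beta/4$, and then we use the single covering interval $I$.

Cover these intervals by boundedly many dyadic intervals of side $r$, where $cv\le2C_0r^\beta\le v/2$. Since $u_0(\cdot,r)\le r^\beta$, the first stage of (2.2) shows that the design points in $I$ with $v<|\Delta(x_i)|\le2v$ contribute at most $CL$ to $\sum\Delta(x_i)^2$. There are $O(L)$ values of $v$, and the points with $|\Delta(x_i)|\le2n^{-1/2}$ contribute at most $4$. Thus $\sum_{x_i\in I}\Delta(x_i)^2\le CL^2$.

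Multiply $\Delta$ by a smooth cutoff supported in $I$ and equal to one at $x$. The product belongs to $CL\,\mathcal K_0$, which gives the claim. □

### 7.4 Proof of Theorems 4 and 5

Let $\beta>1$ and $\Delta\in\mathcal K(\omega)$. Suppose that $q$ disjoint pairs of design points $y,\ y+\delta e_l$ lie within distance $Ch$ of $x$, and that $\omega\le\bar\omega$ at these points. At both points of some pair, $|\Delta|\le\bar\omega+q^{-1/2}$. The mean value theorem gives
$$|\partial_l\Delta(x)|\le2(\bar\omega+q^{-1/2})/\delta+Ch^{\min(\beta,2)-1}.\tag{7.12}$$

*Theorem 4.* Put $\rho=n^{-1/(2\beta+d-1)}$, $\delta=\rho^\beta$ and $h=\rho^{1/3}$. Let $\Gamma$ be a regular grid of order $n$ points in $[0,1]^{d-1}$. Use the design $\Gamma\times\{0,\delta\}$, repeating points boundedly often to reach size $n$. Let $x=he_d$.

A bump of radius $\rho$ and height $c\delta$ belongs to $\mathcal K_0$, so $\omega_1\ge c\delta$ on the design. The function $y\mapsto cy_d$, cut off outside the unit cube, then belongs to $\mathcal K_1$. Theorem 2 gives $R(x)\ge hL^{-C}$.

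Now let $\Delta\in\mathcal K_0$. Some design point within $C\rho$ of the origin has $|\Delta|\le C\delta$, so $|\Delta(0)|\le C\rho$. Integrate (7.12) from $0$ to $x$, with $q$ of order $nh^{d-1}$. This gives
$$\omega_1(x)\le Ch\big\{\rho/h+(\rho/h)^{(d-1)/2}+h^{\min(\beta,2)-1}\big\}\le Chn^{-c}.$$
When $d=\beta=2$, we have $h=n^{-1/15}$ and the bound is $Ch^2$.

*Theorem 5(a).* With $\rho=n^{-1/(2\beta+d)}$, bumps of radius $\rho$ show that $\omega_1\ge c\rho^\beta$ on the grid. So the constant function $c\rho^\beta$ lies in $\mathcal K_1$, and Theorem 2 applies.

*Theorem 5(b).* Put $\delta=n^{-2/5}$, $s=n^{-1/5}$, $\rho=n^{-1/30}$ and $\delta'=s\rho$. Take four unit segments parallel to $e_1$, whose last two coordinates are $(0,0)$, $(\delta,0)$, $(s,0)$ and $(s,\delta')$. Place matching equally spaced points on them, of order $n$ on the first two and of order $n^{1/2}$ on the last two. Let $x$ lie on the third segment.

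Let $\Delta\in\mathcal K_0$. Since $\Delta$ is Lipschitz, $|\Delta|\le Cn^{-1/3}$ on the first segment. By (7.12) with $h=n^{-1/15}$, $|\partial_2\Delta|\le Cn^{-1/15}$ between the first and third segments. By (7.12) with $h=n^{-1/90}$, $|\partial_3\Delta|\le Cn^{-1/90}$ between the third and fourth. Hence $\omega_1\le C\delta'n^{-1/90}$ on the last two segments. Applying (7.12) again, now to $\mathcal K_1$, gives $\sup_{\mathcal K_1}N\le Cn^{-1/90}$.

Bumps of radius $n^{-1/5}$ show that $\omega_1\ge c\delta$ on the first two segments. Let $y^0$ lie on the first segment, and let $\chi$ be a smooth bump equal to one near the origin. The function
$$y\mapsto c\rho\,y_2\,\chi\big((y-y^0)/\rho\big)$$
lies in $\mathcal F$ and is bounded by $\omega_1$ on the first two segments. Its sum of squares on the last two is of order $c^2n^{1/2}\rho\,\delta'^2=c^2$. So it belongs to $\mathcal K_1$, and $\omega_2\ge c\delta'$ on the fourth segment. The function $y\mapsto cy_3$, cut off outside the unit cube, vanishes on the other three segments and therefore belongs to $\mathcal K_2$. □

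## References

[1] Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[2] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[3] Carruth, J., Frei-Pearson, A., Israel, A. and Klartag, B. (2020). A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.* **36** 1917–1956.

[4] Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

[5] Chaudhuri, P., Doksum, K. and Samarov, A. (1997). On average derivative quantile regression. *Ann. Statist.* **25** 715–744.

[6] Chichignoud, M. and Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** 1560–1599.

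[7] Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

[8] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[9] Dümbgen, L. and Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *J. Comput. Graph. Statist.* **13** 519–533.

[10] Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87** 998–1004.

[11] Fan, J., Hu, T.-C. and Truong, Y. K. (1991). Design adaptive nonparametric function estimation: a unified approach. Manuscript, University of North Carolina, Chapel Hill.

[12] Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* **161** 509–577.

[13] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

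[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[15] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[16] Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

[17] Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

[18] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[19] Truong, Y. K. (1989). Asymptotic properties of kernel estimators based on local medians. *Ann. Statist.* **17** 606–617.

[20] Tsybakov, A. B. (1986). Robust reconstruction of functions by the local-approximation method. *Problems Inform. Transmission* **22** 133–146.

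[21] Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
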